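# Wireless Compressive Sensing Over Nonidentical Fading Channels: The Limits of On-Off Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many measurements are needed to recover a $k$-sparse signal from $N$ sensors whose Rayleigh fading channels differ in average power by a factor of up to $D$. The sensors use Gaussian coefficients of a common variance, reception is noiseless, and the designer chooses who transmits in each slot. Both $k$ and $N/k$ are assumed to exceed every fixed power of $\log N$. For $D=k^\alpha$ with fixed noninteger $\alpha>0$, the best schedule based on channel statistics needs $(2+o(1))\lceil\alpha\rceil k\log(N/k)$ measurements for nonuniform $\ell_1$ recovery in the worst network. If the schedule may use the instantaneous fades, $\lceil\alpha\rceil$ becomes $\lceil\alpha/2\rceil$. The lower bounds cover centralized, randomized and time-varying schedules. For compressible signals, no decoder avoids the cost. When $\log D$ is at most polylogarithmic in $N$, the worst-case number of measurements for $\ell_2/\ell_2$ recovery with a sufficiently large constant is of order $(1+\log D/\log k)\,k\log(N/k)$.

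## I. Introduction

Consider a sensor network that reports a sparse signal to a fusion center over a multiple access channel (MAC). In each slot, some nodes multiply their readings by random coefficients and transmit together. When the channels are unequal, strong nodes mask weak ones. Nodes without power control can respond only by staying silent in some slots.

Yang et al. [2] studied such networks through the restricted isometry property. Wimalajeewa and Varshney [1] considered nonuniform recovery by $\ell_1$ minimization. Let $D$ be the ratio of the largest to the smallest average channel power. They state that $O(D^2k\log N)$ slots suffice if every node always transmits. They reduce this to $O(\sqrt D\,k\log N)$ by giving each node a fixed transmission probability inversely proportional to its channel power. Both works are surveyed in [3]. General bounds for anisotropic measurements also grow polynomially with the condition number [4].

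For homogeneous matrices much more is known. The Gaussian threshold is asymptotic to $2k\log(N/k)$ when $k/N\to0$ [5], and sparse matrices are treated in [6], [7]. The lower bounds in these works concern a prescribed ensemble. They do not say what the best schedule can achieve.

In this paper we keep the channel model of [1] and optimize over all on-off schedules. We assume noiseless reception and that $k$ and $N/k$ exceed every fixed power of $\log N$. With $D=k^\alpha$, our main results are as follows.

- For fixed noninteger $\alpha>0$, the worst-case $\ell_1$ threshold is $2\lceil\alpha\rceil k\log(N/k)$, to leading order, when the schedule uses only channel statistics. A network whose powers are evenly spread in decibels is a worst case.
- When the schedule also sees the fades, the threshold is $2\lceil\alpha/2\rceil k\log(N/k)$. It is attained by letting strong nodes transmit only in deep fades.
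- For $\alpha\le(\log N)^{O(1)}$, stable recovery of compressible signals with a sufficiently large constant takes $\Theta((1+\alpha)k\log(N/k))$ slots in the worst network, whatever the decoder.

Thus the factor $\sqrt D$ can be replaced by $1+\log D/\log k$, and by nothing of smaller order. For exactly sparse signals, this cost belongs to the unweighted decoder of [1], and reweighting removes it. The third result shows that reweighting cannot remove it for compressible signals. The main new step is a proof that, under any schedule, the row space of the measurement matrix nearly splits along groups of nodes with well separated powers.

Section II gives the model. Section III treats $\ell_1$ minimization, Section IV treats general decoders, and Section V concludes. The longer proofs are in the appendices.

### A. Notation

Logarithms are natural. We write $L=\log(N/k)$ and $\kappa=\min\{k,N/k\}$, and "polylog" for $(\log N)^{O(1)}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Row $i$ of $B$ is $B_i$, and $B_J$ consists of the columns in a set $J$. The Euclidean distance from $x$ to the $k$-sparse vectors is $\sigma_k(x)$.

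Positive constants $c,C$ may change between lines and depend on the fixed parameters. "With high probability" (w.h.p.) means with probability at least $1-\kappa^{-c}$ for large $N$.

## II. Problem Formulation

### A. Observation model

The fusion center knows $B\in\mathbb R^{M\times N}$ and observes
$$y=Bx,\qquad B_{ij}=\delta_{ij}h_{ij}a_{ij}. \tag{1}$$
The $a_{ij}$ are independent standard Gaussians. The fades $h_{ij}$ are independent Rayleigh variables with $\mathbb Eh_{ij}^2=2\nu_j^2$, independent of $a$. The *dynamic range* is $D=\max_j\nu_j^2/\min_j\nu_j^2$.

A *schedule* is a random matrix $\delta\in\{0,1\}^{M\times N}$. Its law may depend on $N$, $k$ and the $\nu_j$, but not on $x$. It has

- *type 1* if $\delta$ is independent of $(h,a)$;
- *type 2* if $(\delta,h)$ is independent of $a$.

The entries of $\delta$ may be arbitrarily dependent. A type 2 scheduler may know all fades in advance. The designs of [1] have type 1.

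We say that $x$ is *recovered* if it is the unique solution of
$$\min_z\|z\|_1\quad\text{subject to}\quad Bz=y. \tag{2}$$
Unless stated otherwise, $N\to\infty$ and
$$\log\kappa/\log\log N\to\infty. \tag{3}$$
This includes $k=N^\theta$ for every fixed $\theta\in(0,1)$. Under (3), a factor $\kappa^{-c}$ absorbs any polylog factor, and a union bound over polylog many events preserves high probability.

### B. Banded schedules and the statistics of B

A *banded schedule* partitions the nodes into bands and gives each band its own slots. Within a band, let $\underline\nu$ be the smallest $\nu_j$, and put $\lambda_j=\nu_j^2/\underline\nu^2$. The variables $X_{ij}=h_{ij}^2/(2\nu_j^2)$ are standard exponential. After division by $\sqrt2\,\underline\nu$, the entries of the band's block are $v_{ij}a_{ij}$, where $v_{ij}^2=\lambda_j\delta_{ij}X_{ij}$. We choose $\delta$ so that the $v_{ij}$ are independent and
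$$\mathbb Ev_{ij}^2=1,\qquad \mathbb Ev_{ij}^{2p}\le p!\,\Lambda^{p-1}\quad(p=2,3,\dots). \tag{4}$$

*Type 1.* Node $j$ transmits independently with probability $1/\lambda_j$. This is the rule of [1], applied within the band. It gives (4) with $\Lambda=\max_j\lambda_j$.

*Type 2.* Node $j$ transmits when $X_{ij}\le\theta_j$, where $\theta_j\in(0,\infty]$ solves $\int_0^{\theta_j}te^{-t}dt=1/\lambda_j$. If $\theta_j\le1$, then $1/\lambda_j\ge\theta_j^2/(2e)$, so $v_{ij}^2\le\sqrt{2e\lambda_j}$. If $\theta_j>1$, then $\lambda_j\le2e$. Hence (4) holds with $\Lambda=\max\{4e^2,\max_j\sqrt{2e\lambda_j}\}$.

For either type $r$ and fixed $\eta\in(0,1)$, a band of dynamic range at most $k^{r-\eta}$ therefore satisfies (4) with $\Lambda=k^{1-\eta/3}$ for large $N$.

## III. Nonuniform Recovery with $\ell_1$ Minimization

We begin with three propositions. The first shows that one band attains the Gaussian threshold.

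**Proposition 1.** *Fix $\epsilon,\eta\in(0,1)$. Let $B$ have $\lceil(2+\epsilon)kL\rceil$ rows, at most $N$ columns, and entries $v_{ij}a_{ij}$. Suppose the $v_{ij}$ are independent, independent of $a$, and satisfy (4) with $\Lambda=k^{1-\eta}$. Then each fixed $k$-sparse vector is recovered w.h.p.*

*Proof.* See Appendix A.

If $x$ solves (2), linear programming duality gives a *certificate*. This is a vector $u$ in the row space of $B$ with $\|u\|_\infty\le1$ and $u_j=\operatorname{sgn}x_j$ on the support of $x$. The next result bounds all certificates at once. For identically distributed Gaussian entries, estimates of this kind go back to Gluskin [8].

**Proposition 2.** *Let an $M\times n$ matrix have independent centered Gaussian columns with arbitrary covariances. Suppose $\ell=\log(n/M)$ exceeds an absolute constant. With probability at least $1-e^{-M}$, every $u$ in its row space with $\|u\|_\infty\le1$ satisfies*
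$$\|u\|_2^2\le\frac n{2\ell}\Big(1+C\frac{\log\ell}{\ell}\Big),$$
*where $C$ is absolute.*

*Proof.* See Appendix B.

**Definition 1.** A network has *$q$ groups that are $r$-separated* if there are disjoint sets $\mathcal C_1,\dots,\mathcal C_q$ of $n\ge N/\mathrm{polylog}$ nodes each, and a fixed $\eta\in(0,1)$, such that
$$\nu_l^2\ge k^{r+\eta}\nu_j^2\quad\text{for all }j\in\mathcal C_s,\ l\in\mathcal C_{s+1},\ s<q.$$
In particular, $q\le\mathrm{polylog}$.

**Proposition 3 (splitting of the row space).** *Suppose the network has $q$ groups that are $r$-separated, the schedule has type $r$, and $k\le M\le2qkL$. W.h.p. there is a set $\mathcal E$ of at most $\kappa^{-c}n$ nodes with the following property. Set to zero the columns of $B$ in $\mathcal E$ and those outside the groups. Let $P$ be the orthogonal projection onto the resulting row space. Then its $\mathcal C_s\times\mathcal C_t$ blocks satisfy*
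$$\|P^{st}\|_F^2\le\kappa^{-c}M\qquad(s\ne t).$$

*Proof.* See Appendix C.

### A. The number of MAC transmissions

**Theorem 1.** *Assume (3), and fix $r\in\{1,2\}$ and $\epsilon,\eta\in(0,1)$.*

*(a) Suppose the nodes can be partitioned into $q\le\mathrm{polylog}$ bands, each of dynamic range at most $k^{r-\eta}$. Then the banded schedule of type $r$ with $M=q\lceil(2+\epsilon)kL\rceil$ recovers each fixed $k$-sparse vector w.h.p.*

*(b) Suppose the network has $q$ groups that are $r$-separated, and $M\le(2-\epsilon)qkL$. Then every schedule of type $r$ fails to recover some $k$-sparse vector with probability at least $\max\{1/q,\epsilon/4\}-o(1)$.*

*Proof.* In (a), $B$ is block diagonal, so (2) separates over the bands and Proposition 1 applies to each. For (b), see Appendix D.

The two parts meet for the network whose powers are evenly spread in decibels:
$$\nu_j^2=k^{\alpha(j-1)/(N-1)},\qquad j=1,\dots,N. \tag{5}$$

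**Corollary 1.** *Assume (3), and fix $r\in\{1,2\}$ and $\epsilon\in(0,1)$. Suppose that $\alpha/r$ converges to a positive noninteger, or that $\alpha\to\infty$ with $\alpha\le\mathrm{polylog}$. Put $q=\lceil\alpha/r\rceil$.*

*Every network with $D\le k^\alpha$ has a schedule of type $r$ with $M\le(2+\epsilon)qkL$ that recovers each fixed $k$-sparse vector w.h.p. For the network (5), every schedule of type $r$ with $M\le(2-\epsilon)qkL$ fails on some $k$-sparse vector with probability at least $\epsilon/8-o(1)$.*

*Proof.* Take $\eta$ small. Then $\lceil\alpha/(r-\eta)\rceil$ bands suffice. This number equals $q$ in the first case and is at most $(1+\epsilon/8)q$ in the second.

For (5), let group $s$ consist of $\lfloor\eta N/(2\alpha)\rfloor$ nodes with
$$\frac{\log\nu_j^2}{\log k}\in(s-1)(r+2\eta)+[0,\eta].$$
These groups are $r$-separated. There is room for $q$ of them in the first case and at least $(1-\epsilon/4)q$ in the second. Apply both parts of Theorem 1 with $\epsilon/2$. ∎

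**Table I.** Worst-case threshold in units of $2k\log(N/k)$, for $D=k^\alpha$.

| Schedule | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $3<\alpha<4$ | $\alpha\to\infty$, at most polylog |
|---|---|---|---|---|---|
| Type 1 | 1 | 2 | 3 | 4 | $\sim\alpha$ |
| Type 2 | 1 | 1 | 2 | 2 | $\sim\alpha/2$ |

For fixed $q\ge2$, the failure probability $1/q$ in Theorem 1(b) cannot be raised in general. Choose one of the $q$ bands at random and give it only enough slots for sparsity $k/2$. At most one band holds more than $k/2$ nonzero entries. So about $(2q-1)kL$ slots give failure probability at most $1/q+o(1)$.

The $\sqrt D$ bound of [1], which we do not use, needs an upper restriction on $D$. In that design the strongest node is silent throughout with probability at least $1-M/D$. For $M=O(\sqrt D\,k\log N)$, this tends to one when $D\gg k^2\log^2N$.

### B. Power control and weighted decoding

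Scaling the transmit amplitudes by $1/\nu_j$, or minimizing $\sum_j\nu_j|z_j|$, reduces exact recovery to the case of identical channels. Then $(2+\epsilon)kL$ slots suffice. Such changes cannot go further.

**Corollary 2.** *Let $k\to\infty$ and $k/N\to0$; condition (3) is not needed. Fix $\epsilon\in(0,1)$ and let $M\le(2-\epsilon)kL$. Suppose that, conditionally on some side information, the columns of $B$ are independent centered Gaussian vectors. Then a uniformly random vector in $\{0,\pm1\}^N$ with $k$ nonzero entries is recovered with probability $o(1)$.*

*Proof.* See Appendix D.

This covers any fading law, and any amplitudes and positive decoder weights chosen independently of $a$. It agrees with the state evolution argument in [9] that spatial coupling does not help $\ell_1$ minimization.

## IV. Recovery of Compressible Signals with General Decoders

**Definition 2.** A schedule and a decoder $\hat x$ are *$K$-stable* if, for each fixed $x\in\mathbb R^N$,
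$$\|\hat x-x\|_2\le K\sigma_k(x)$$
with probability at least $4/5$. The decoder may know $(\delta,h,a)$ and use unlimited computation.

**Theorem 2.** *Assume (3), let $0\le\alpha\le\mathrm{polylog}$, and let $N$ be large.*

*(a) There are absolute constants $K_0,C$ such that every network with $D\le k^\alpha$ has a $K_0$-stable scheme of type 1 with $M\le C(1+\alpha)kL$.*

*(b) Fix $K\ge1$. If the network has $q$ groups that are $r$-separated, every $K$-stable scheme of type $r$ has*
$$M\ge\frac{qkL}{\log(1+128K^2)}.$$
*In particular, for the network (5), every $K$-stable scheme of either type has*
$$M\ge\frac{(1+\alpha)kL}{7\log(1+128K^2)}.$$

*Proof.* See Appendices E and F.

The bound without the factor $q$ is known for all measurement matrices. Our proof of (b) combines the channel capacity argument of Price and Woodruff [10] with Proposition 3.

## V. Conclusion

In the regime (3), on-off scheduling makes the cost of nonidentical fading logarithmic in the dynamic range, and no schedule does better in the worst network. For $\ell_1$ minimization the cost is a staircase, whose steps are twice as wide in decibels when the fades are known. We have not determined the threshold at the jumps, nor treated receiver noise or $k$ proportional to $N$. The decoder in Theorem 2(a) uses exhaustive search.

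## Appendix A: Proof of Proposition 1

We use two published inequalities. Bernstein's inequality [11, Thm. 2.10] shows that independent variables satisfying (4), with fixed weights $\omega_i\ge0$, obey
$$\Big|\sum_i\omega_i(v_i^2-1)\Big|\le2\sqrt{\Omega\sum_i\omega_i}+\Omega,\qquad\Omega=3\Lambda\log N\max_i\omega_i, \tag{6}$$
with probability at least $1-2N^{-3}$.

Next, let $Z$ have $d$ columns and independent centered Gaussian entries. Suppose their variances are at most $s_0$, with row sums at most $s_1$ and column sums at most $s_2$. By [12, Thm. 2.1],
$$\mathbb E\|Z^TZ-\mathbb EZ^TZ\|\le C\big(\sqrt{s_1s_2}+s_1+\sqrt{s_2s_0\log d}+s_0\log d\big). \tag{7}$$

Adding columns can only hinder recovery, so assume there are $N$.

*Step 1: interpolation.* Consider $m\le N$ rows with $m/k\to\infty$. Fix a set $J$ with $k\le|J|\le2k$ and a vector $f\in\mathbb R^J$ with $\|f\|_\infty\le\log N$. Put $G=B_J^TB_J$ and $w=B_JG^{-1}f$, so that $B^Tw$ equals $f$ on $J$. Given $B_J$ and $v$, the other entries of $B^Tw$ are centered Gaussians. We claim that w.h.p. $G$ is invertible and their variances satisfy
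$$\max_{l\notin J}\sum_iv_{il}^2w_i^2\le(1+o(1))\frac{\|f\|_2^2}m+\kappa^{-c}. \tag{8}$$

By (6), w.h.p. the $v_{ij}^2$ with $j\in J$ are at most $s_0=12\Lambda\log N$. Their row sums are at most $4k$, and their column sums are $(1+o(1))m$. Condition on such $v$. The right side of (7) is $O(\sqrt{km})=o(m)$. Hence $s_{\min}(B_J)$ has median at least $(1-o(1))\sqrt m$.

This singular value is a $\sqrt{s_0}$-Lipschitz function of $a$. It falls $\sqrt k$ below its median with probability at most $e^{-k/(2s_0)}$. So w.h.p. $G\succeq(1-o(1))mI$, and
$$\|w\|_2^2\le(1+o(1))\|f\|_2^2/m\le\log^2N.$$

W.h.p. all $a_{ij}^2\le6\log N$, so the rows of $B_J$ have squared norm at most $24k\log N$. The rows of $B_JG^{-1}$ then have squared norm at most $(\log N)/k$.

Multiplying the columns of $B_J$ by random signs preserves its law and these bounds. Its effect on $w$ is to multiply the entries of $f$ by the same signs. Hoeffding's inequality therefore gives $\|w\|_\infty^2\le6(\log N)^4/k$ w.h.p.

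Finally, $w$ is independent of the columns outside $J$. Apply (6) with $\omega_i=w_i^2$, for which $\Omega\le18k^{-\eta}(\log N)^5$. This proves (8).

*Step 2: the certificate.* We correct a least squares certificate on its exceptional coordinates, as in [13], using fresh rows, as in [14]. Let $S$ be a set of size $k$ containing the support of $x$. Apply Step 1 to the first $\lceil(2+\epsilon/2)kL\rceil$ rows, with $J=S$ and $f=\operatorname{sgn}x_S$. This gives a vector $u$ whose entries outside $S$ have conditional variances at most $1/((2+\epsilon/3)L)$.

Define $\theta\in(0,1)$ by $\theta^2=(1+\epsilon/12)/(1+\epsilon/6)$. For $l\notin S$, the conditional probability that $|u_l|>\theta$ is at most $2(k/N)^{1+\epsilon/12}$. Thus w.h.p. the set $S'=\{l\notin S:|u_l|>\theta\}$ has size at most $k(k/N)^{\epsilon/24}$, and $\|u\|_\infty\le\log N$.

Apply Step 1 to the remaining rows with $J=S\cup S'$, taking $f=0$ on $S$ and $f=-u$ on $S'$. The variances in (8) are now at most $\kappa^{-c}$. So w.h.p. the resulting vector $u'$ has modulus below $1-\theta$ outside $J$.

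The vector $u+u'$ lies in the row space, equals $\operatorname{sgn}x$ on $S$, and has modulus below one elsewhere. Any solution $z$ of (2) satisfies $\|z\|_1\le\|x\|_1=\langle u+u',z\rangle$, so it is supported on $S$. Since $B_S$ is injective, $z=x$. ∎

## Appendix B: Proof of Proposition 2

Call the matrix $B$. The maximum of $\|u\|_2$ over the intersection of its row space with $[-1,1]^n$ is attained at a vertex. At a vertex, the columns with $|u_j|=1$ span the column space. Hence
$$u=B^T(B_J^\dagger)^T\xi$$
for some $J$ with $|J|\le M$ and some $\xi\in\{\pm1\}^J$, where $\dagger$ denotes the pseudoinverse. There are at most $(2en/M)^M\le e^{M(\ell+2)}$ pairs $(J,\xi)$.

Fix a pair and condition on $B_J$. The $u_l$ with $l\notin J$ are then independent centered Gaussians. Let $g$ be standard Gaussian, and put
$$t^2=2\ell-8\log\ell,\qquad\lambda=\Pr(|g|>t)\asymp\ell^{7/2}e^{-\ell}.$$
For every $s\ge0$,
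$$\mathbb E\big[e^{\lambda s^2g^2}\mathbf 1_{\{|sg|\le1\}}\big]\le\exp\big(\lambda(1+\lambda)/t^2\big).$$
Indeed, for $s\le1/t$ the left side is at most $1+(e^\lambda-1)s^2$, by convexity. For $s>1/t$ it is at most $e^\lambda(1-\lambda)\le1$.

By Markov's inequality, the event that $\|u\|_\infty\le1$ and
$$\sum_{l\notin J}u_l^2>\frac{n(1+\lambda)}{t^2}+\frac{M(\ell+3)}\lambda$$
has probability at most $e^{-M(\ell+3)}$. Take a union bound over the pairs. The coordinates in $J$ contribute at most $M=ne^{-\ell}$, and $M(\ell+3)/\lambda=O(n\ell^{-5/2})$. The stated bound follows. ∎

## Appendix C: Proof of Proposition 3

Put $\beta=\kappa^{-\eta/8}$ and $T=\beta n/M$. Then $T\ge\kappa^{3/4}$ for large $N$.

A positive semidefinite quadratic form $W$ in a centered Gaussian vector satisfies
$$\Pr(W<\beta\,\mathbb EW)\le\sqrt{e\beta}. \tag{9}$$
To see this, normalize $\mathbb EW=1$. Diagonalizing gives $\mathbb Ee^{-W/(2\beta)}\le(1+1/\beta)^{-1/2}$, and Markov's inequality gives (9).

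*Step 1: deleting nodes.* We consider only nodes in the groups. If $r=2$, first delete each node $j$ with $\min_ih_{ij}^2<2\beta\nu_j^2/M$. A node is deleted with probability at most $\beta$.

For $s<q$ and a set $I$ of slots, let $\Gamma_s(I)$ be the surviving nodes of $\mathcal C_{s+1}\cup\dots\cup\mathcal C_q$ that transmit in some slot of $I$. Let $R_s=\{i:\Gamma_s(\{i\})\ne\emptyset\}$. While some $s$ and some nonempty $I\subseteq R_s$ have $|\Gamma_s(I)|<T|I|$, delete $\Gamma_s(I)$, making choices in a fixed order.

Each such deletion removes $I$ from $R_s$ permanently. So this process deletes at most $qMT=q\beta n$ nodes. W.h.p. the whole deleted set $\mathcal E$ has size at most $\kappa^{-c}n$. At the end,
$$|\Gamma_s(I)|\ge T|I|\qquad\text{for all }s<q,\ I\subseteq R_s. \tag{10}$$
The set $\mathcal E$ is determined by $\delta$ when $r=1$, and by $(\delta,h)$ when $r=2$. From now on, $B$ denotes the matrix of surviving columns.

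Fix $s<q$ and drop it from the notation. Let $\mathcal W$ be the survivors in groups $1,\dots,s$, and $\mathcal X$ the other survivors. Put $\nu_-=\max_{\mathcal C_s}\nu_j$ and $\nu_+=\min_{\mathcal C_{s+1}}\nu_j$. It suffices to show that $\|P_{\mathcal W\mathcal X}\|_F^2\le\kappa^{-c}M$ w.h.p.

*Step 2: most rows in $R$ are far from the other rows.* Let $P_{-i}$ project onto the span of all rows except row $i$. Define
$$d_i=\|(I-P_{-i})B_i^T\|_2,\qquad\Delta_i=\sum_{j\in\Gamma(\{i\})}\big(1-(P_{-i})_{jj}\big).$$
The set $Z=\{j:P_{jj}>1/2\}$ has size at most $2M$. Let $I_0$ consist of the slots $i\in R$ with $|\Gamma(\{i\})\setminus Z|<T/2$. By (10),
$$T|I_0|\le2M+T|I_0|/2,$$
so $|I_0|\le4M/T$. Since $P_{-i}\preceq P$, every $i\in R\setminus I_0$ has $\Delta_i\ge T/4$.

Given $\delta$, $h$ and the other rows of $a$, the variable $d_i^2$ is a Gaussian quadratic form with mean at least
$$E_i=\sum_{j\in\Gamma(\{i\})}h_{ij}^2\big(1-(P_{-i})_{jj}\big).$$
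By (9), $d_i^2\ge\beta E_i$ except with probability $\sqrt{e\beta}$.

If $r=2$, the first deletion ensures $E_i\ge2\beta\nu_+^2\Delta_i/M$. If $r=1$, condition instead on $\delta$ and the other rows of $(h,a)$. Each $h_{ij}^2$ is a sum of two squared Gaussians, so (9) gives $E_i\ge2\beta\nu_+^2\Delta_i$ except with probability $\sqrt{e\beta}$.

Apply Markov's inequality to the number of exceptional rows. W.h.p. there is a set $R'\subseteq R$ with $|R\setminus R'|\le\kappa^{-c}M$ and
$$d_i^2\ge\frac{\beta^3\nu_+^2n}{2M^r}\qquad(i\in R'). \tag{11}$$

*Step 3: splitting the projection.* Let $P_0$ project onto the span of the rows outside $R$. These rows vanish on $\mathcal X$, so $P_0$ is supported on $\mathcal W\times\mathcal W$. Let $Y$ have rows $B_i(I-P_0)$ for $i\in R'$, and let $P_1$ project onto their span. Then $P=P_0+P_1+P_2$, where $P_2$ is a projection of rank at most $|R\setminus R'|$.

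Row $i$ of $Y$ is at distance at least $d_i$ from the span of its other rows. The diagonal entries of $(YY^T)^{-1}$ are the inverse squares of these distances, as in the negative second moment identity of [15]. Also $\|Y_{\mathcal W}\|\le\|B_{\mathcal W}\|$. Therefore
$$\|(P_1)_{\mathcal W\mathcal X}\|_F^2\le\operatorname{tr}\big[(YY^T)^{-1}Y_{\mathcal W}Y_{\mathcal W}^T\big]\le\|B_{\mathcal W}\|^2\sum_{i\in R'}d_i^{-2}.$$

W.h.p. all $h_{ij}^2\le6\nu_j^2\log N$. Given such $(\delta,h)$, the contraction principle and the usual Gaussian norm bound give
$$\mathbb E\|B_{\mathcal W}\|\le\nu_-\sqrt{6\log N}\,(\sqrt M+\sqrt N).$$
Hence w.h.p. $\|B_{\mathcal W}\|^2\le24\beta^{-2}\nu_-^2N\log N$. Combining this with (11),
$$\|(P_1)_{\mathcal W\mathcal X}\|_F^2\le48M\,\frac{N\log N}{n}\,\frac{M^r}{\beta^5k^{r+\eta}}\le M\kappa^{-3\eta/8}\,\mathrm{polylog}.$$
Since $\|P_2\|_F^2\le\kappa^{-c}M$, the proof is complete. ∎

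## Appendix D: Proofs of Theorem 1(b) and Corollary 2

*Random signals.* Let $x$ be uniform among the vectors in $\{0,\pm1\}^n$ with $k$ nonzero entries. Fix a set $\mathcal E$ and a matrix $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le m$, where $m\ge k$. Form $z$ from $x$ by zeroing the coordinates in $\mathcal E$ and those with $Q_{jj}>\sqrt k\,m/n$. There are at most $n/\sqrt k$ of the latter. So, for any fixed matrix $W$,
$$\mathbb E(k-\|z\|_1)\le\sqrt k+\frac{k|\mathcal E|}n,\qquad\mathbb E\|Wz\|_2^2\le\frac kn\|W\|_F^2. \tag{12}$$

The diagonal part of $z^TQz$ has mean at most $km/n$. The support indicators are negatively correlated, so its variance is at most $k^{-1/2}(km/n)^2$. The off-diagonal part is centered, is uncorrelated with the diagonal part, and has variance at most $2(k/n)^2m$. Chebyshev's inequality gives
$$\Pr\big(z^TQz>(1+k^{-1/8})km/n\big)\le3k^{-1/4}. \tag{13}$$

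*Proof of Theorem 1(b).* Add silent slots so that $M=\lfloor(2-\epsilon)qkL\rfloor$. Then $\log(n/M)\sim L$. Apply Proposition 2 to each group, conditionally on $(\delta,h)$. W.h.p. the restriction $u^t$ of any certificate to any group $t$ satisfies
$$\|u^t\|_2^2\le(1+o(1))\frac n{2L}. \tag{14}$$

Take $\mathcal E$ and $P$ from Proposition 3, and put $m=(2-\epsilon/2)kL$. Call group $s$ *light* if $\operatorname{tr}P^{ss}\le m$. Since $\operatorname{tr}P\le M$, at least $\max\{1,\epsilon q/4\}$ groups are light.

Draw a random signal $x^{(s)}$ as above on each group, independently of $B$. For a light group $s$, form $z$ using $Q=P^{ss}$. By (12), (13) and Proposition 3, w.h.p. for all light groups,
$$\|z\|_1\ge(1-o(1))k,\qquad\|P^{ss}z\|_2^2\le(1+o(1))\frac{km}n,\qquad\sum_{t\ne s}\|P^{ts}z\|_2=o\Big(\sqrt{\frac{km}n}\Big).$$

Suppose $x^{(s)}$ is recovered, with certificate $u$. The vector $Pu$ agrees with $u$ on the surviving nodes, and $z$ is supported there. Hence (14) gives
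$$(1-o(1))k\le\langle u,z\rangle=\langle u,Pz\rangle\le\sum_t\|u^t\|_2\|P^{ts}z\|_2\le(1+o(1))k\sqrt{1-\epsilon/4}.$$
This is impossible for large $N$. So w.h.p. recovery fails for every light group. Averaging over $s$ and $x^{(s)}$ gives a fixed signal with the stated failure probability. ∎

*Proof of Corollary 2.* Add zero rows so that $M=\lfloor(2-\epsilon)kL\rfloor$. Let $Q$ project onto the row space, and take $n=N$, $m=M$ and $\mathcal E=\emptyset$. By Proposition 2, (12) and (13), with probability $1-o(1)$ any certificate would satisfy
$$(1-o(1))k\le\|u\|_2\|Qz\|_2\le(1+o(1))k\sqrt{1-\epsilon/2},$$
which is impossible. ∎

## Appendix E: Proof of Theorem 2(a)

For an integer $\Lambda\ge1$, let $f_\Lambda^*$ be the $\Lambda$th largest modulus among the entries of $f$, padding with zeros if necessary. Put
$$\tilde f_j=\min\{|f_j|,f_\Lambda^*\},\qquad\rho_\Lambda(f)=\|\tilde f\|_2.$$
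Then $\rho_1(f)=\|f\|_2$, $\rho_\Lambda(f)\ge\sigma_\Lambda(f)$, and $\Lambda\|\tilde f\|_\infty^2\le\rho_\Lambda(f)^2$. Constants in this appendix are absolute.

*One band.* Consider a band of dynamic range at most $2\Lambda$ under the type 1 rule, with $m\ge Cp\log(eN/p)$ slots and $p\le k$. We claim that, with probability at least $1-e^{-cm}$, its normalized matrix satisfies
$$\|Bf\|_2^2\ge cm\,\rho_\Lambda(f)^2\quad\text{for all }2p\text{-sparse }f. \tag{15}$$

We use the small-ball method of [16]. Write $\rho=\rho_\Lambda(f)$ and $W=\sum_jv_{ij}^2\tilde f_j^2$. Since $\mathbb Ev_{ij}^4\le4\Lambda$, we have $\mathbb EW=\rho^2$ and $\mathbb EW^2\le5\rho^4$. The Paley–Zygmund inequality gives $\Pr(W\ge\rho^2/2)\ge1/20$. Given $v$, the variable $B_if$ is Gaussian with variance at least $W$. Thus $\Pr(|B_if|\ge\rho/3)\ge1/40$.

The sets $\{b:|\langle b,f\rangle|\ge t\}$, with $f$ being $2p$-sparse and $t$ real, have VC dimension at most $Cp\log(eN/p)$. This follows from Sauer's lemma on each support and a count of the supports. For a class of VC dimension $d$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{d/m}$ [17, Sec. 8.3]. By bounded differences, with probability $1-e^{-cm}$ every such $f$ has $|B_if|\ge\rho/3$ in at least $m/80$ rows. This proves (15).

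Now let $x$ be the signal on the band and $x^0$ its best $p$-term approximation. Let $z$ minimize $\|Bz-Bx\|_2$ over $p$-sparse vectors. Then $\|B(z-x^0)\|_2\le2\|B(x-x^0)\|_2$, so (15) gives
$$\rho_\Lambda(z-x^0)^2\le\frac Cm\|B(x-x^0)\|_2^2. \tag{16}$$
The right side has expectation $C\sigma_p(x)^2$.

*Two rounds.* In the first round take $\Lambda=\lceil\sqrt k\rceil$ and $p=k$. Use $q'\le1+2\alpha$ bands, each with $O(kL)$ slots. The values of $\sigma_k^2$ on the bands sum to at most $\sigma_k(x)^2$. Sum (16) over the bands and apply Markov's inequality. With probability at least $0.95-o(1)$, the residual $x'=x-z$ satisfies
$$\sigma_{q'\Lambda}(x')\le C\sigma_k(x).$$

In the second round take $p=q'\lceil\sqrt k\rceil$ and $\Lambda=1$. Use bands of dynamic range at most $2$, each with $O(p\log N)$ fresh slots. This costs $\sqrt k\,\mathrm{polylog}=o(k)$ slots in total.

The decoder subtracts the contribution of $z$ and estimates $x'$ by the same rule, obtaining $z'$. Since $\rho_1$ is the Euclidean norm, (16) gives $\|x'-z'\|_2\le C\sigma_p(x')$ with conditional probability at least $0.95-o(1)$. The output $z+z'$ is therefore $K_0$-stable for an absolute $K_0$. ∎

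## Appendix F: Proof of Theorem 2(b)

Put $\gamma=128K^2$ and $\mu=k/(\gamma n)$. Suppose the bound fails, and add silent slots so that $M=\lfloor qkL/\log(1+\gamma)\rfloor$.

For each $s$, use the signal $x=x^{(s)}+\zeta$, with $x^{(s)}$ as in Appendix D. The vector $\zeta$ has independent centered Gaussian entries. Their variance is $\mu$ on $\mathcal C_s$, $\mu/q$ on the other groups, and zero elsewhere. Let $I_s$ be the mutual information between $x^{(s)}$ and $y$ for a fixed realization of $(\delta,h,a)$.

*Information needed.* With probability $1-o(1)$, we have $\sigma_k(x)^2\le\|\zeta\|_2^2\le2.2n\mu$. If the decoder then succeeds,
$$\|\hat x-x^{(s)}\|_2^2\le4K^2\|\zeta\|_2^2\le1.1k/16.$$
Rounding to $\{0,\pm1\}$ recovers $x^{(s)}$ with at most $k/3$ errors.

A Hamming ball of that radius contains at most $(6en/k)^{k/3}$ vectors, while $x^{(s)}$ is uniform on at least $(n/k)^k$. Let $\pi_s$ be the conditional probability that rounding makes at most $k/3$ errors. Fano's inequality gives
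$$I_s\ge\pi_s\big(\tfrac23-o(1)\big)kL-\log2,\qquad\mathbb E\pi_s\ge\tfrac45-o(1). \tag{17}$$

*Information available.* Work on the event of Proposition 3. The observation $y$ is determined by $Px$, $x^{(s)}_{\mathcal E}$ and $\zeta_{\mathcal E}$. The last vector is independent of $(x^{(s)},Px)$. The entropy of $x^{(s)}_{\mathcal E}$ is at most $|\mathcal E|(k/n)\log(2en/k)=o(k)$.

Let $\Pi_s$ be the coordinate projection onto $\mathcal C_s$. Let $A=P\Pi_sP$ act on the range of $P$, with eigenvalues $\theta_i\in[0,1]$. On that range, $Px^{(s)}$ has covariance $\gamma\mu A$, and $P\zeta$ has covariance $\mu(A+(I-A)/q)$. The Gaussian maximum entropy bound gives
$$I_s\le\frac12\sum_i\log\Big(1+\frac{\gamma\theta_i}{\theta_i+(1-\theta_i)/q}\Big)+o(k).$$

For $\theta_i\le1/2$, the logarithm is at most $2\gamma q\,\theta_i(1-\theta_i)$. For $\theta_i>1/2$, it is at most $(\theta_i+2\theta_i(1-\theta_i))\log(1+\gamma)$. Moreover,
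$$\sum_i\theta_i=\operatorname{tr}P^{ss},\qquad\sum_i\theta_i(1-\theta_i)=\sum_{t\ne s}\|P^{ts}\|_F^2\le q\kappa^{-c}M.$$
Thus $I_s\le\frac12\log(1+\gamma)\operatorname{tr}P^{ss}+o(k)$, and
$$\sum_sI_s\le\big(\tfrac12+o(1)\big)qkL.$$
Summing (17) and taking expectations over the same event gives the lower bound $(\frac8{15}-o(1))qkL$. This is a contradiction.

Finally, consider the network (5). If $\alpha<6$, use one group containing all nodes. Otherwise, the construction in Corollary 1 with $r=2$ and $\eta=1/2$ gives $\lfloor\alpha/3\rfloor$ groups that are 2-separated. In both cases $q\ge(1+\alpha)/7$, and every schedule of type 1 also has type 2. ∎

## References

[1] T. Wimalajeewa and P. K. Varshney, "Wireless compressive sensing over fading channels with distributed sparse random projections," arXiv:1504.03974, 2015.

[2] G. Yang, V. Y. F. Tan, C. K. Ho, S. H. Ting, and Y. L. Guan, "Wireless compressive sensing for energy harvesting sensor nodes," arXiv:1211.1137.

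[3] T. Wimalajeewa and P. K. Varshney, "Application of compressive sensing techniques in distributed sensor networks: A survey," arXiv:1709.10401.

[4] R. Kueng and D. Gross, "RIPless compressed sensing from anisotropic measurements," arXiv:1205.1423.

[5] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[6] D. Omidiran and M. J. Wainwright, "High-dimensional variable selection with sparse random projections: Measurement sparsity and statistical efficiency," *J. Mach. Learn. Res.*, 2010.

[7] P. Abdalla, "Robust sparse recovery with sparse Bernoulli matrices via expanders," arXiv:2112.14148.

[8] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR Sbornik*, 1989.

[9] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," arXiv:1112.0708.

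[10] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *Proc. FOCS*, 2011.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[12] T. T. Cai, R. Han, and A. R. Zhang, "On the non-asymptotic concentration of heteroskedastic Wishart-type matrix," *Electron. J. Probab.*, 2022; arXiv:2008.12434.

[13] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[15] T. Tao and V. Vu, with an appendix by M. Krishnapur, "Random matrices: Universality of ESDs and the circular law," *Ann. Probab.*, 2010.

[16] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, 2017.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
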